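\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{Ent}}
\newcommand{\fD}{f_{\mathcal D}}
\newcommand{\A}[1]{\textup{\textbf{(A#1)}}}
\newcommand{\typeP}{\textup{\textsc{TypeP}}}
\newcommand{\typeN}{\textup{\textsc{TypeN}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{Bias in Evaluation Processes:\\ A Sharp Characterization of the Output Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celis, Kumar, Mehrotra, and Vishnoi model a biased evaluation as the density that minimizes a risk-averse loss subject to a lower bound on entropy. Their main theorem asserts that, for losses of at least logarithmic growth, the minimizer exists, is unique, and is a Gibbs density at some temperature. We sharpen both the hypotheses and the conclusion. We show that a growth rate suffices if and only if it is superlogarithmic, so the theorem needs a correction. For losses that are translation-invariant, in any dimension and under a moment condition, we give an exact test that involves the loss alone. We then determine how the solution depends on risk aversion. For every nonnegative convex loss in the model and every input density, more risk aversion strictly lowers the mean output. Explicit two-sided bounds on the temperature, and with them a likelihood-ratio ordering of the outputs, hold across a broad class of losses if and only if the input is bi-log-concave.
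\end{abstract}

\section{Introduction}\label{sec:intro}

Interviews, examinations, and reviews turn a person's ability into a score. Groups with the same distribution of ability often end up with different distributions of scores. Celis, Kumar, Mehrotra, and Vishnoi \cite{CKMV} explain this with an optimization problem that has two group-dependent parameters: a resource-information parameter $\tau$ and a risk-averseness parameter $\alpha$. Their main theorem \cite[Theorems 3.1 and 6.1]{CKMV} says that the problem has a unique solution, proportional to $e^{-I(x)/\gamma^\star}$. Here $I(x)$ is the expected loss of reporting $x$, and $\gamma^\star>0$ is an implicitly defined temperature.

To compare groups or interventions with this model, one has to know for which losses such a solution exists. One also has to know whether a group that faces more risk aversion really receives lower scores. The Gibbs formula does not settle this, since a change in $\alpha$ moves $\gamma^\star$ as well as $I$. In \cite{CKMV}, the decrease of the mean is checked numerically for Gaussian and Pareto inputs. This paper addresses both questions.

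\paragraph{Related work.}
The closest general results on existence are due to Breuer and Csisz\'ar \cite{BC,CB}, building on \cite{CM}. They minimize an expectation over a divergence ball. For relative entropy, they show that the minimum stops being attained beyond a critical radius when the log-partition function has finite slope at the end of its domain \cite[Example 3]{CB}. This is the failure of \emph{steepness} in the sense of \cite{BN}. Harremo\"es and Tops\o e \cite{HT} study the same phenomenon on countable alphabets. Proposition~\ref{prop:range} below is this known criterion, adapted to Lebesgue measure. It is a condition on $I$, which depends on the unknown input density, and it does not compare solutions for different losses. Later work on biased evaluations \cite{CKVX,KV} concerns downstream selection and matching.

Bi-log-concave distributions were introduced by D\"umbgen, Kolesnyk, and Wilke \cite{DKW}. They include all log-concave distributions and some multimodal ones; see also \cite{Sau}. We use three classical tools: the exchange argument of monotone comparative statics \cite{Top}, the sign-change method of Karlin and Novikoff \cite{KN}, and a convolution theorem of Barlow, Marshall, and Proschan \cite{BMP}. Yu \cite{Yu} compares the entropies of two densities with equal means and a concave log-ratio. Our comparison holds the entropy fixed instead.

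\paragraph{Our contributions.}
We find the exact growth rate under which the theorem of \cite{CKMV} holds, and we give an explicit counterexample at the logarithmic rate assumed there. For two large classes of losses, we show that steepness does not depend on the input. This yields a necessary and sufficient condition on the loss, which also covers evaluations along several correlated dimensions (Theorem~\ref{thm:exist}).

We also strengthen the conclusion. For convex nonnegative losses, we prove that the mean output strictly decreases in $\alpha$, with no shape assumption on the input (Theorem~\ref{thm:mean}). We then identify the inputs for which, across a broad class of losses, $\gamma^\star$ is nondecreasing and $\gamma^\star/\alpha$ is nonincreasing in $\alpha$. They are exactly the bi-log-concave ones (Theorem~\ref{thm:lr}). To our knowledge these results are new.

\section{Model}\label{sec:model}

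We recall the model of \cite{CKMV}. Let $\Omega\subseteq\R$ be a closed interval of positive length, and let $|A|$ denote the Lebesgue measure of a set $A$. The true utility $V$ has density $\fD$ on $\Omega$ and distribution function $F$. Given a loss $\ell$, let $\ell_\alpha(x,v)$ equal $\alpha\ell(x,v)$ for $x\ge v$ and $\ell(x,v)$ for $x<v$. We allow every $\alpha>0$; the risk-averse range is $\alpha\ge1$. The expected loss splits into the costs of overestimation and underestimation:
\[
I(x):=\E\,\ell_\alpha(x,V)=\alpha U(x)+L(x),\qquad
U(x):=\E[\ell(x,V)\mathbf 1_{V\le x}],\quad L(x):=\E[\ell(x,V)\mathbf 1_{V>x}].
\]
The output of the evaluation is the solution of
\begin{equation}\label{prog}\tag{Opt}
\min_{f\text{ a density on }\Omega}\ \int I f
\qquad\text{subject to}\qquad \ent(f):=-\int f\ln f\ \ge\ \tau .
\end{equation}
Densities that agree almost everywhere are identified. We call an instance \emph{Gibbs} if the conclusion of the theorem of \cite{CKMV} holds for it. That is, \eqref{prog} has a unique solution $f^\star$, this solution is proportional to $e^{-I/\gamma^\star}$ for some $\gamma^\star\in(0,\infty)$, and $\ent(f^\star)=\tau$. The same definitions apply on $\Omega=\R^d$ once $\ell_\alpha$ is specified.

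We compare random variables $X_1,X_2$ with densities $f_1,f_2$ through four standard orders \cite{SS}:
\begin{itemize}
\item $X_2\le_{\rm lr}X_1$ if $f_2/f_1$ is nonincreasing;
\item $X_2\le_{\rm st}X_1$ if $\Pr[X_2>y]\le\Pr[X_1>y]$ for all $y$;
\item $X_2\le_{\rm icx}X_1$ if $\E\max(X_2,y)\le\E\max(X_1,y)$ for all $y$;
\item $X_2\le_{\rm icv}X_1$ if $\E\min(X_2,y)\le\E\min(X_1,y)$ for all $y$.
\end{itemize}
The first implies the second, and the second implies the other two.

\section{Theoretical results}\label{sec:theory}

\paragraph{Characterization of the optimal solution.}
Our results can be summarized as follows.

\begin{theorem}[\bf Informal version of Theorems \ref{thm:exist}, \ref{thm:mean}, and \ref{thm:lr}]\label{thm:informal}
\leavevmode
\begin{enumerate}
\item The theorem of \cite{CKMV} holds with growth rate $g(r)$ in place of $\ln r$ if and only if $g(r)/\ln r\to\infty$. In that case the input need not have a finite mean, and $I$ need not have a unique minimizer: an instance is Gibbs exactly when $e^\tau>|\argmin I|$.
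\item For translation-invariant losses on $\R^d$, and for losses such as the log-ratio, an integral test on the loss decides whether the Gibbs solution persists for all large $\tau$. The answer is the same for all inputs that satisfy a moment condition.
\item For nonnegative convex losses, the mean output is strictly decreasing in $\alpha$.
\item Let $\gamma_1,\gamma_2$ be the temperatures at $\alpha_1<\alpha_2$ and a common $\tau$. The bounds $1\le\gamma_2/\gamma_1\le\alpha_2/\alpha_1$ hold for all convex translation-invariant losses with log-concave slopes if and only if the input is bi-log-concave. They imply that the output decreases in likelihood-ratio order.
\end{enumerate}
\end{theorem}

The first two parts are proved in Section~\ref{sec:char}, in three steps. (i) We recall which entropies the Gibbs densities of $I$ attain. (ii) We bound the partition function of $I$ above and below by constant multiples of that of the loss, at the \emph{same} temperature. This preserves the behavior at the critical temperature. (iii) Above any rate that is not superlogarithmic, we build a staircase-shaped loss that fails the resulting test.

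\paragraph{Effect of varying $\tau$ for a fixed $\alpha$.}
For the squared loss and $\alpha>1$, raising $\tau$ strictly lowers the mean, whatever the input (Section~\ref{sec:tau}). The proof uses the fact that the two output densities cross at most twice.

\paragraph{Effect of varying $\alpha$ for a fixed $\tau$.}
Write the output as a multiple of $e^{-W}$, where $W=aU+bL$, $a=\alpha/\gamma^\star$, and $b=1/\gamma^\star$. The bounds in part 4 say that $a$ rises and $b$ falls along a curve of constant entropy. They follow if both $U$ and $L$ are nonnegatively correlated with $W$ under the output. The key observation is that $W'$ is always uncorrelated with $W$, and that bi-log-concavity makes $U$ and $L$ convex relative to $W'$. For the converse, we read off the quantile function of the input from the entropy at low temperature. Section~\ref{sec:alpha} has the details.

\section{Characterization of the optimal solution}\label{sec:char}

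We first state the assumptions and the formal theorem. Sections~\ref{sec:range}--\ref{sec:growth} carry out the three steps of the proof, and Section~\ref{sec:examples} gives examples.

\subsection{Assumptions and formal statement}

We keep the labels of \cite{CKMV}. The following three assumptions are in force throughout.
\begin{itemize}
\item[\A0] $e^\tau<|\Omega|$.
\item[\A1] The loss is continuous, $\ell(v,v)=0$, and it has one of two types. For \typeP, $\ell(\cdot,v)$ strictly decreases to the left of $v$ and strictly increases to the right. For \typeN, $\ell(\cdot,v)$ strictly increases and $\Omega$ has a left endpoint $x_{\min}$.
\item[\A3] $\E|\ell(x,V)|<\infty$ for all $x\in\Omega$.
\end{itemize}
The theorem of \cite{CKMV} makes three more assumptions.
\begin{itemize}
\item[\A2] There are $C$ and $(\theta_x)_{x\in\Omega}$ such that $|\ell(x_2,v)-\ell(x_1,v)|\ge\ln|x_2-x_1|-\theta_{x_1}$ whenever $|x_2-x_1|\ge C$ and $v$ is not strictly between $x_1$ and $x_2$.
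\item[\A4] $V$ has a finite mean.
\item[\A5] $I$ has a minimizer $x^\star$ with $\inf_{|x-x^\star|>\delta}I(x)>I(x^\star)$ for every $\delta>0$.
\end{itemize}
For a \typeN\ loss, $I$ is strictly increasing. So the left endpoint that we put in \A1 is equivalent to \A5 in that case. We write $\A2_g$ for \A2 with a function $g$ in place of $\ln$.

Under \A1 and \A3, $I$ is continuous by dominated convergence, since $|\ell_\alpha(x,v)|\le|\ell_\alpha(s,v)|+|\ell_\alpha(t,v)|$ for $x\in[s,t]$. It is also bounded below. In place of \A5 we use the weaker condition
\begin{equation}\label{N}\tag{N}
e^\tau>|\argmin I| .
\end{equation}
For a continuous function $J$ on $\Omega$ that is bounded below, put
\[
\beta_J:=\inf\Big\{\beta>0:\int e^{-\beta J}<\infty\Big\}\in[0,\infty].
\]
Call $J$ \emph{steep} if $\beta_J=0$, or if $0<\beta_J<\infty$ and $\int(1+|J|)e^{-\beta_JJ}=\infty$.

\begin{theorem}[\bf Sharp conditions for a Gibbs solution]\label{thm:exist}
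\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\Omega$ is bounded, or that for each $v$ we have $\ell(x,v)/\ln|x|\to\infty$ as $|x|\to\infty$ in $\Omega$. Then the instance is Gibbs if and only if \eqref{N} holds.
\item[(b)] Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing. All instances satisfying $\A2_g$, \A4, and \A5 are Gibbs if and only if $g(r)/\ln r\to\infty$. If this limit fails, there is a loss satisfying $\A2_g$ such that, for every $\alpha$ and every input allowed by \A3, \A5 holds and \eqref{prog} has no solution for all large $\tau$.
\item[(c)] Suppose that one of the following holds.
\begin{enumerate}
\item[(C1)] $\E\sup_x|\ell_\alpha(x,V)-\ell_\alpha(x,v_0)|<\infty$ for some $v_0\in\Omega$. Put $J:=\ell_\alpha(\cdot,v_0)$.
\item[(C2)] $\Omega=\R^d$ and $\ell_\alpha(x,v)=J(x-v)$, where $J\ge0$ is continuous and has convex sublevel sets, and $\E J(-\lambda V)<\infty$ for some $\lambda>1$. (This replaces \A1 and \A3.)
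\end{enumerate}
If $J$ is steep, the instance is Gibbs if and only if \eqref{N} holds. If $\beta_J=\infty$, it is not Gibbs. In the remaining case there is a finite $\tau_c$ such that the instance is Gibbs if and only if \eqref{N} holds and $\tau\le\tau_c$; for $\tau>\tau_c$, \eqref{prog} has no solution.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.}
If $\ell(x,v)$ is $\phi(x)-\phi(v)$ or $|\phi(x)-\phi(v)|$ for an increasing $\phi$, then (C1) follows from \A3. Indeed, the supremum in (C1) is at most $\max(\alpha,1)|\phi(V)-\phi(v_0)|$.

\subsection{The entropies of Gibbs densities}\label{sec:range}

Let $Z(\beta):=\int e^{-\beta I}$, and let $f_\beta:=e^{-\beta I}/Z(\beta)$ when $Z(\beta)<\infty$. The next statement is the criterion of \cite{BC,CB}. We include a proof because our reference measure may be infinite.

\begin{proposition}[\bf Criterion in terms of $I$]\label{prop:range}
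Let $I$ be continuous and bounded below on $\Omega$, a closed interval or $\R^d$. If $\beta>0$ and $\ent(f_\beta)=\tau$, then $f_\beta$ is the unique solution of \eqref{prog}. Moreover, the three conclusions of Theorem~\ref{thm:exist}(c) hold with $I$ in place of $J$, and in the last one $\tau_c=\ent(f_{\beta_I})$.
\end{proposition}

\begin{proof}
If $\beta_I=\infty$, no $f_\beta$ exists, so let $\beta_I<\infty$. If $I$ is constant, then $\Omega$ is bounded and each $f_\beta$ is uniform. By \A0, the instance is not Gibbs and \eqref{N} fails. So assume that $I$ is nonconstant and, after adding a constant, that $\inf I=0$.

If $Z(\beta)<\infty$ and $\int If<\infty$, then
\begin{equation}\label{eq:gibbs}
\ent(f)=\beta\int If+\ln Z(\beta)-\KL(f\|f_\beta).
\end{equation}
Put $m(\beta):=\int If_\beta$ and $S(\beta):=\ent(f_\beta)=\beta m(\beta)+\ln Z(\beta)$. If $S(\beta)=\tau$, then \eqref{eq:gibbs} gives $\beta(\int If-m(\beta))\ge\KL(f\|f_\beta)$ for each feasible $f$. So $f_\beta$ is the unique solution, and the instance is Gibbs exactly when $\tau$ is a value of $S$.

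On $(\beta_I,\infty)$ we have $S'(\beta)=-\beta\Var_{f_\beta}(I)<0$. We compute the limits of $S$ at both ends.

\emph{The limit $\beta\to\infty$.} The function $m=-(\ln Z)'$ decreases. Its limit is $0$, since $Z(\beta)\ge e^{-\beta\delta}|\{I<\delta\}|$ for every $\delta>0$. For fixed $b>\beta_I$, \eqref{eq:gibbs} gives
\[
\ln Z(\beta)\le S(\beta)\le b\,m(\beta)+\ln Z(b).
\]
Also $Z(\beta)\downarrow|\argmin I|$. Letting $\beta\to\infty$ and then $b\to\infty$, we get $S(\beta)\to\ln|\argmin I|$.

\emph{The limit $\beta\downarrow\beta_I$.} If $\beta_I=0$, then $\ln Z(\beta)\le S(\beta)\le\ln|\Omega|$ shows that $S(\beta)\to\ln|\Omega|$. If $\beta_I>0$, then $|\Omega|=\infty$, and we apply monotone convergence to $Z(\beta)$ and $\int Ie^{-\beta I}$. It gives $S(\beta)\to\infty$ when $I$ is steep, and $S(\beta)\to S(\beta_I)=\tau_c<\infty$ otherwise. This determines the values of $S$ in all cases.

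\emph{Nonexistence.} Suppose $I$ is not steep and $\tau>\tau_c$. A feasible $f$ differs from $f_{\beta_I}$, so by \eqref{eq:gibbs},
\begin{equation}\label{eq:inf}
\int If>m(\beta_I)+(\tau-\tau_c)/\beta_I .
\end{equation}
Fix $b\in(0,\beta_I)$, and let $\rho_R:=e^{-bI}\mathbf 1_{\|x\|\le R}/Z_R$, with $Z_R$ the normalizing constant. Its entropy is $s_R=b\int I\rho_R+\ln Z_R$. Since $Z_R\to\infty$, we have $s_R\to\infty$, and $\int I\rho_R\le s_R/b$ for large $R$. Put $\epsilon_R:=(\tau-\tau_c)/(s_R-\tau_c)$. By concavity of entropy, $(1-\epsilon_R)f_{\beta_I}+\epsilon_R\rho_R$ is feasible for large $R$. Its objective value is at most $m(\beta_I)+\epsilon_Rs_R/b$, which tends to $m(\beta_I)+(\tau-\tau_c)/b$. Letting $b\uparrow\beta_I$, we see that the right side of \eqref{eq:inf} is the infimum. It is not attained.
\end{proof}

\subsection{From the expected loss to the loss}\label{sec:transfer}

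Part (c) of Theorem~\ref{thm:exist} follows from Proposition~\ref{prop:range} and the next lemma.

\begin{lemma}[\bf Steepness does not depend on the input]
Under (C1) or (C2), $I$ is continuous and bounded below, $\beta_I=\beta_J$, and $I$ is steep if and only if $J$ is.
\end{lemma}

\begin{proof}
Under (C1), $I-J$ is bounded, and the claims follow at once. Assume (C2), and let $\kappa:=\lambda/(\lambda-1)$. The point $x-v$ is a convex combination of $\kappa x$ and $-\lambda v$, so
\[
0\le J(x-v)\le\max\{J(\kappa x),J(-\lambda v)\}\le J(\kappa x)+J(-\lambda v).
\]
Hence $I$ is continuous and $0\le I(x)\le J(\kappa x)+C$, where $C:=\E J(-\lambda V)$.

Fix $\beta>0$, and let $\psi(t)$ be either $e^{-\beta t}$ or $(t+2/\beta)e^{-\beta t}$. On $[0,\infty)$, both choices are convex and decreasing, and both satisfy $\psi(t+C)\ge e^{-\beta C}\psi(t)$. The bound on $I$ and Jensen's inequality give
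\[
e^{-\beta C}\kappa^{-d}\int\psi(J)\ \le\ \int\psi(I)\ \le\ \E\int\psi(J(x-V))\,dx\ =\ \int\psi(J).
\]
The first choice of $\psi$ shows that $\beta_I=\beta_J$. When this value lies in $(0,\infty)$, the second choice at $\beta=\beta_J$ gives the claim about steepness.
\end{proof}

\subsection{The exact growth rate}\label{sec:growth}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(a)]
If $\Omega$ is bounded, then $\beta_I=0$. Otherwise, note that $\ell_\alpha(x,V)$ is bounded below by $0$ for \typeP, and by the integrable variable $\ell_\alpha(x_{\min},V)$ for \typeN. Fatou's lemma gives $I(x)/\ln|x|\to\infty$, so again $\beta_I=0$. Apply Proposition~\ref{prop:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(b)]
Suppose $g(r)/\ln r\to\infty$. Taking $x_1=v$ in $\A2_g$ gives the hypothesis of (a), and \A5 gives \eqref{N}.

Otherwise, there are $c>0$ and numbers $r_n$ with $r_1\ge3$, $r_{n+1}\ge3r_n$, and $g(r_n)\le c\ln r_n$ for $n\ge1$. Put $r_0:=0$ and $t_n:=\ln r_n+3\ln\ln r_n$ for $n\ge 1$. Let $\phi$ be the piecewise linear function on $\Omega=[0,\infty)$ that interpolates the values
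\begin{equation}\label{eq:stair}
\phi(r_{n-1})=t_n,\qquad \phi(r_n-1)=t_n+1\qquad(n\ge1).
\end{equation}
It is strictly increasing because $t_{n+1}>t_n+1$. On $[r_{n-1},r_n]$ we have $c\phi\ge ct_n\ge g(r_n)\ge g$.

Take the \typeN\ loss $\ell(x,v):=c(\phi(x)-\phi(v))$, for which \A5 is automatic. It satisfies $\A2_g$, since
\begin{equation}\label{eq:A2}
c|\phi(x_2)-\phi(x_1)|\ge c\phi(\max(x_1,x_2))-c\phi(x_1)\ge g(|x_2-x_1|)-c\phi(x_1).
\end{equation}
For $\beta<1$ we have $\int e^{-\beta\phi}\ge(r_n-1)e^{-\beta(t_n+1)}\to\infty$. On the other hand, $n\le\ln r_n$ and $t_n\le4\ln r_n$, so
\[
\int(1+\phi)e^{-\phi}\le\sum_n r_n(1+t_n)e^{-t_n}=\sum_n\frac{1+t_n}{(\ln r_n)^3}<\infty .
\]
Thus $J=\ell_\alpha(\cdot,0)=\alpha c(\phi-t_1)$ has $\beta_J=1/(\alpha c)$ and is not steep. Condition (C1) holds by the remark after Theorem~\ref{thm:exist}. By part (c), there is no solution for large $\tau$. Finally, the uniform input on $[0,1]$ satisfies \A3 and \A4.
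\end{proof}

\subsection{Specific examples}\label{sec:examples}

\paragraph{An explicit counterexample.}
Let $\Omega=[e,\infty)$, $\phi(x)=\ln x+3\ln\ln x$, and $\ell(x,v)=\phi(x)-\phi(v)$. Let $\alpha=1$, and let $V$ be uniform on $[e,e+1]$. All of \A0--\A5 hold, with \A2 checked as in \eqref{eq:A2}. Here $\beta_I=1$ and $f_{\beta_I}(x)=2/(x\ln^3x)$. Under this density $\E\ln X=2$ and $\E\ln\ln X=1/2$, so its entropy is $\frac72-\ln2$. By Proposition~\ref{prop:range}, \eqref{prog} has no solution for any $\tau>\frac72-\ln2$.

The gap is in \cite[Section 6.6]{CKMV}, where a minimizer of the Lagrangian is declared optimal without a check that it is feasible. In this example the optimal multiplier is $1$, but the minimizer of the Lagrangian has too little entropy.

\paragraph{Slowly growing losses and correlated dimensions.}
For a loss $h(x-v)$ on $\R$, \A2 forces $h(t+r)-h(t)\ge1$ for some fixed $r$ and all $t\ge0$. It therefore excludes every sublinear loss of this form. Theorem~\ref{thm:exist} covers $|x-v|^p$ for all $p>0$, as well as $\ln(1+(x-v)^2)$.

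In $\R^d$, give each coordinate its own parameter $\alpha_i$, and let $N(t)$ be the Euclidean norm of the vector $(\max(\alpha_it_i,-t_i))_{i\le d}$. For $c\ge0$, let
\[
J(t):=\ln(1+N(t))+c\ln\ln(e+N(t)).
\]
In polar coordinates one finds $\beta_J=d$, and steepness amounts to $\int^\infty y^{1-cd}\,dy=\infty$. So, for every input with $\E\ln(1+\|V\|)<\infty$, solutions exist for all large $\tau$ if and only if $c\le2/d$.

\paragraph{Condition (C2) cannot be weakened to \A3.}
Take $\phi$ from \eqref{eq:stair}, with $r_n$ so sparse that $t_{n+1}\ge t_1+n2^{n+1}t_n$. Let $J(t):=\phi(|t|)-t_1$, which is not steep. Let $V$ be symmetric, with $|V|$ uniform on $[r_n-n,r_n-n+1]$ with probability $p_n\propto2^{-n}/t_n$. Note that $p_n\ge2^{-n}/t_n$. On the $n$th piece, $J(x-V)\le t_n+1$ once $n\ge|x|+2$, so $I$ is finite. For $|x|\ge n$ we have $I(x)\ge\frac12p_n(t_{n+1}-t_1)\ge n$. Hence $I$ is steep.

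\section{Effect of changing the resource-information parameter $\tau$}\label{sec:tau}

We begin with a sign-change lemma in the style of \cite{KN}. It is used again in Section~\ref{sec:alpha}.

\begin{lemma}[\bf Two crossings]\label{lem:cross}
Let $X_1,X_2$ have finite means and distinct densities $f_1,f_2$ on $\Omega$. Suppose $f_2\le f_1$ on an interval and $f_2\ge f_1$ outside it. Let $w:\Omega\to\R$ be continuous, convex, and nondecreasing, with $\E|w(X_i)|<\infty$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\E w(X_2)<\E w(X_1)$;
\item[(ii)] $\E w(X_2)=\E w(X_1)$, $\Omega=\R$, $w$ is strictly increasing and not affine, and $f_1\ne f_2$ almost everywhere.
\end{enumerate}
Then $\E X_2<\E X_1$ and $X_2\le_{\rm icv}X_1$.
\end{lemma}

\begin{proof}
Let $D(x):=\Pr[X_2>x]-\Pr[X_1>x]$. This function is continuous, is not identically zero, and vanishes at both ends of $\Omega$. It is first nonincreasing, then nondecreasing, then nonincreasing. So $D\le0$ to the left of some $x_0\in[-\infty,\infty]$, and $D\ge0$ to the right. Writing $w'$ for the right derivative, Fubini's theorem gives
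\[
\int D=\E X_2-\E X_1,\qquad \int w'D=\E w(X_2)-\E w(X_1).
\]
If $D\le0$ everywhere, we are done. Otherwise $D$ is positive somewhere, and either hypothesis forces $w'D<0$ somewhere. Hence $x_0$ is interior to $\Omega$, and $c:=w'(x_0)\in(0,\infty)$. Now
\[
c\int D=\int w'D-\int(w'-c)D,
\]
and $(w'-c)D\ge0$ pointwise. In case (i), the right side is therefore negative. In case (ii), $w'\ne c$ on some interval, and $D$ vanishes on no interval, so the right side is again negative. Thus $\int D<0$. The sign pattern of $D$ then gives $\int_{-\infty}^yD\le0$ for all $y$, which says that $X_2\le_{\rm icv}X_1$.
\end{proof}

\begin{theorem}[\bf Effect of $\tau$ under the squared loss]\label{thm:tau}
Let $\Omega=\R$ and $\ell(x,v)=(x-v)^2$. Every instance is Gibbs. If $\alpha>1$ and $X_1,X_2$ are the outputs at $\tau_1<\tau_2$, then $\E X_2<\E X_1$ and $X_2\le_{\rm icv}X_1$.
\end{theorem}

\begin{proof}
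We have $I''=2+2(\alpha-1)F>0$, so \eqref{N} holds and Theorem~\ref{thm:exist}(a) applies. The outputs are $f_{\beta_1}$ and $f_{\beta_2}$ with $\beta_1>\beta_2$, because $S$ is decreasing. Hence $\ln(f_{\beta_2}/f_{\beta_1})$ is strictly convex. For $\alpha>1$, the function $w:=I'$ is convex, strictly increasing, and not affine. Also $\E w(X_i)=0$, since $\int I'e^{-\beta I}=0$ for every $\beta>0$. Apply Lemma~\ref{lem:cross}(ii).
\end{proof}

\section{Effect of changing the risk-averseness parameter $\alpha$}\label{sec:alpha}

In this section, a \emph{pair} consists of two Gibbs instances that differ only in their parameters $\alpha_1<\alpha_2$. We write $X_i$, $f_i$, and $\gamma_i$ for their outputs, output densities, and temperatures. With $a_i:=\alpha_i/\gamma_i$ and $b_i:=1/\gamma_i$, we have $f_i\propto e^{-a_iU-b_iL}$.

\begin{theorem}[\bf Risk aversion lowers the mean]\label{thm:mean}
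Let $\ell$ be a \typeP\ loss that is convex in $x$. For every input and every pair, $\E X_2<\E X_1$. Moreover,
\[
\begin{array}{ll}
X_2\le_{\rm icx}X_1 &\text{if }\ \gamma_2/\gamma_1<1,\\[2pt]
X_2\le_{\rm lr}X_1 &\text{if }\ 1\le\gamma_2/\gamma_1\le\alpha_2/\alpha_1,\\[2pt]
X_2\le_{\rm icv}X_1 &\text{if }\ \gamma_2/\gamma_1>\alpha_2/\alpha_1.
\end{array}
\]
\end{theorem}

The next theorem says when the middle case always occurs. The input is \emph{bi-log-concave} if $F$ and $1-F$ are both log-concave \cite{DKW}. Call a loss $h(x-v)$ on $\R$ \emph{regular} if $h$ is convex, $h(0)=0<h(t)$ for $t\ne0$, and both $h'(t)$ and $-h'(-t)$ are log-concave on $t>0$. Examples are $|t|^p$ for $p\ge1$, the Huber loss, $\ln\cosh t$, and $e^t-t-1$.

\begin{theorem}[\bf Temperature bounds characterize bi-log-concavity]\label{thm:lr}
Let $\Omega=\R$ and $\E|V|<\infty$. The following are equivalent.
\begin{enumerate}
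\item[(i)] The input is bi-log-concave.
\item[(ii)] For every regular loss satisfying \A3 and every pair, $1\le\gamma_2/\gamma_1\le\alpha_2/\alpha_1$.
\item[(iii)] For every regular loss satisfying \A3 and every pair, $X_2\le_{\rm lr}X_1$.
\item[(iv)] For the loss $|x-v|$ and every pair, $X_2\le_{\rm st}X_1$.
\end{enumerate}
Under (i), every instance with a regular loss satisfying \A3 is Gibbs.
\end{theorem}

Rescaling one side of a regular loss keeps it regular. So (ii) and (iii) are unchanged if one admits only $\alpha\ge1$.

\subsection{Monotonicity of the mean}

The first step is the usual exchange argument \cite{Top}, which applies to both types of loss.

\begin{lemma}[\bf Exchange inequality]\label{lem:exchange}
Consider a pair with $f_1\ne f_2$. Put $\Delta_U:=\E U(X_1)-\E U(X_2)$ and $\Delta_L:=\E L(X_2)-\E L(X_1)$. Then $\Delta_L>\alpha_1\Delta_U>0$.
\end{lemma}

\begin{proof}
The expectations are finite because $U$ and $L$ are bounded below and both optimal values are finite. Each $f_i$ is feasible for the other instance. Uniqueness of the optimum at $\alpha_1$ gives $\alpha_1\Delta_U<\Delta_L$, and at $\alpha_2$ it gives $\Delta_L<\alpha_2\Delta_U$. Since $\alpha_1<\alpha_2$, these force $\Delta_U>0$.
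\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The function $x\mapsto\ell(\max(x,v),v)$ is convex and nondecreasing. It is not affine on any interval with $v$ in its interior, and some compact subinterval of $\Omega$ contains $V$ in its interior with positive probability. Hence $U$ is convex, nondecreasing, and not affine. Likewise, $L$ is convex, nonincreasing, and not affine. Both are continuous. The densities $f_i$ are log-concave, so they have finite means.

Put $s:=a_2-a_1$ and $t:=b_2-b_1$. These are not both zero, and
\[
\ln(f_2/f_1)=-sU-tL+\text{const}.
\]
If $st\le0$, this function is monotone and nonconstant. If $st>0$, it is not affine. In either case $f_1\neq f_2$, so Lemma~\ref{lem:exchange} applies.

If $1\le\gamma_2/\gamma_1\le\alpha_2/\alpha_1$, then $s\ge0\ge t$. So $X_2\le_{\rm lr}X_1$, and $f_1\ne f_2$ gives $\E X_2<\E X_1$.

If $\gamma_2/\gamma_1>\alpha_2/\alpha_1$, then $s,t<0$, and $\ln(f_2/f_1)$ is convex. Since $\Delta_U>0$, Lemma~\ref{lem:cross}(i) applies with $w=U$.

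If $\gamma_2/\gamma_1<1$, then $s,t>0$, and $\ln(f_1/f_2)$ is convex. Since $\Delta_L>0$, Lemma~\ref{lem:cross}(i) applies to $(-X_2,-X_1)$ in place of $(X_1,X_2)$, with $w(x)=L(-x)$. It gives $\E X_2<\E X_1$ and $-X_1\le_{\rm icv}-X_2$. The latter is the same as $X_2\le_{\rm icx}X_1$.
\end{proof}

\subsection{A covariance inequality}

For the rest of this section, $\Omega=\R$ and the loss is regular. For $a,b>0$, put $W:=aU+bL$. This function is convex and grows at least linearly. Let $H(a,b)$ be the entropy of the density proportional to $e^{-W}$. With expectations taken under that density, $H=\E W+\ln\int e^{-W}$. So $H$ is smooth on $(0,\infty)^2$, and
\begin{equation}\label{eq:dH}
\partial_aH=-\Cov(U,W),\qquad\partial_bH=-\Cov(L,W),\qquad a\,\partial_aH+b\,\partial_bH=-\Var W<0 .
\end{equation}

\begin{lemma}[\bf Covariance inequality]\label{lem:cov}
Suppose $W'$ is locally absolutely continuous. If
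\begin{equation}\label{eq:cond}
U'(x)W''(y)\le U'(y)W''(x)\qquad\text{for almost all }x<y,
\end{equation}
then $\Cov(U,W)\ge0$. If $|L'(y)|W''(x)\le|L'(x)|W''(y)$ for almost all $x<y$, then $\Cov(L,W)\ge0$.
\end{lemma}

\begin{proof}
Let $f\propto e^{-W}$ and $k(x):=\int_x^\infty(W-\E W)f$. The integrand is negative on a bounded open interval and positive outside its closure, and $k(\pm\infty)=0$. So there is $x_0\in\R$ such that $k<0$ on $A:=(-\infty,x_0)$ and $k>0$ on $B:=(x_0,\infty)$.

Let $w$ be monotone and locally absolutely continuous, with $\E[|w|(1+W)]<\infty$. Fubini's theorem gives $\Cov(w,W)=\int w'k$, and this integral converges absolutely. We may take $w=U$, since $0\le U\le W/a$.

We may also take $w=W'$, and $\Cov(W',W)=0$. Both facts follow from the substitution $z=W(x)$ on the two monotone branches of $W$: the two integrals converge absolutely and cancel. Therefore
\[
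\int_AW''|k|=\int_BW''|k|=:M,
\]
and $0<M<\infty$ because $W'$ is not constant.

Multiply \eqref{eq:cond} by $|k(x)k(y)|$ and integrate over $(x,y)\in A\times B$. This gives $M\int_AU'|k|\le M\int_BU'|k|$, that is, $\int U'k\ge0$. The second claim follows by reflection.
\end{proof}

\subsection{Sufficiency of bi-log-concavity}

We use the theorem of Barlow, Marshall, and Proschan \cite{BMP} that distributions with increasing hazard rate are closed under convolution. After reflection and normalization, it reads as follows. \emph{If two finite measures on $\R$ have supports bounded above and log-concave distribution functions, then their convolution has a log-concave distribution function.}

\begin{lemma}[\bf Monotonicity of the entropy]\label{lem:H}
If the input is bi-log-concave, then $H$ is nonincreasing in $a$ and in $b$, and $W$ has a unique minimizer.
\end{lemma}

\begin{proof}
For $t\ge0$, let $p(t)$ and $q(t)$ be the right derivatives of $t\mapsto h(t)$ and $t\mapsto h(-t)$. Set $p=q=0$ on $t<0$. These are the log-concave distribution functions of locally finite measures $dp,dq$ on $[0,\infty)$, and both supports contain $0$. By Tonelli's theorem,
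\begin{align*}
U'(x)&=\int F(x-s)\,dp(s), & U''(x)&=\int\fD(x-s)\,dp(s),\\
-L'(x)&=\int(1-F(x+s))\,dq(s), & L''(x)&=\int\fD(x+s)\,dq(s).
\end{align*}
The integrals in the left column are finite, since they are monotone in $x$ and integrate to the finite functions $U$ and $L$. So $U'$ and $L'$ are locally absolutely continuous, and the right column holds almost everywhere. We check \eqref{eq:cond} for each term of $W''=aU''+bL''$.

\emph{The term $U''$.} Restrict $dF$ and $dp$ to $(-\infty,n]$. Their distribution functions become $\min(F,F(n))$ and $\min(p,p(n))$, which are log-concave. By the convolution theorem and monotone convergence as $n\to\infty$, $U'$ is log-concave. Hence $U'(x)U''(y)\le U'(y)U''(x)$ for almost all $x<y$.

\emph{The term $L''$.} Choose the version of $\fD$ for which $\fD/F$ is nonincreasing on $\{F>0\}$. For $s,t\ge0$, the function
\[
z\mapsto\frac{\fD(z+s)}{F(z-t)}=\frac{\fD(z+s)}{F(z+s)}\cdot\frac{F(z+s)}{F(z-t)}
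\]
is nonincreasing where $F(z-t)>0$, because both factors are. So for $x<y$,
\[
F(x-t)\,\fD(y+s)\le F(y-t)\,\fD(x+s).
\]
This is also true when $F(x-t)=0$. Integrating against $dp(t)\,dq(s)$ gives $U'(x)L''(y)\le U'(y)L''(x)$.

Lemma~\ref{lem:cov} and \eqref{eq:dH} now give $\partial_aH\le0$. Reflecting the line exchanges $(U,F,p)$ with $(L,1-F,q)$, so $\partial_bH\le0$ as well.

Finally, suppose $W'=0$ on $[x,y]$ with $x<y$. Since $U'$ and $L'$ are nondecreasing, $U'(x)=U'(y)$. As $F$ is continuous and $0$ lies in the support of $dp$, this forces $F(x)=F(y)$. Log-concavity then gives $F(x)\in\{0,1\}$. In either case exactly one of $U'(x),L'(x)$ is zero, which contradicts $W'(x)=0$.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) in Theorem~\ref{thm:lr}]
Assume (i). By Lemma~\ref{lem:H} and Theorem~\ref{thm:exist}(a), every instance is Gibbs. For a pair, $H(a_1,b_1)=H(a_2,b_2)=\tau$. By \eqref{eq:dH}, $H$ strictly decreases along rays from the origin.

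If $\theta:=b_2/b_1>1$, then $a_2>\theta a_1$. So $H(a_2,b_2)\le H(\theta a_1,\theta b_1)<\tau$, a contradiction. If $\theta:=a_1/a_2>1$, then $b_1>\theta b_2$, and
\begin{equation}\label{eq:upper}
H(a_1,b_1)\le H(a_1,\theta b_2)=H(\theta a_2,\theta b_2)<\tau,
\end{equation}
again a contradiction. Thus $b_2\le b_1$ and $a_2\ge a_1$, which is (ii). Theorem~\ref{thm:mean} shows that (ii) implies (iii). Since $|x-v|$ is regular, (iii) implies (iv).
\end{proof}

For the squared loss, one of the two bounds needs no shape assumption.

\begin{theorem}[\bf Effect of $\alpha$ under the squared loss]\label{thm:square}
Let $\ell(x,v)=(x-v)^2$ on $\R$. For every input of finite variance and every pair with $\alpha_1\ge1$, we have $\gamma_2/\gamma_1\le\alpha_2/\alpha_1$ and $X_2\le_{\rm icx}X_1$.
\end{theorem}

\begin{proof}
For $a\ge b$, the function $W''=2b+2(a-b)F$ is nondecreasing, while $|L'|$ is nonincreasing. By Lemma~\ref{lem:cov}, $\partial_bH\le0$ on $\{a\ge b\}$. The first inequality in \eqref{eq:upper} uses only this region, because $\theta b_2<b_1\le a_1$. Hence $a_2\ge a_1$. The remaining two cases of Theorem~\ref{thm:mean} both give $X_2\le_{\rm icx}X_1$.
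\end{proof}

\subsection{Necessity of bi-log-concavity}

Let $\ell(x,v)=|x-v|$, and let $Q(u):=\inf\{x:F(x)\ge u\}$ for $u\in(0,1)$. Since $F$ is continuous, $Q$ is strictly increasing and $F(Q(u))=u$. For real $n>0$ and $(a,b)=((1-u)n,\,un)$, we have $W'=n(F-u)$. So $W$ differs by a constant from $nK_u$, where $K_u(x):=\int_{Q(u)}^x(F-u)\ge0$. Define
\[
\Lambda(u):=\lim_{n\to\infty}\frac{n}{2\pi e}\exp\big(2H((1-u)n,\,un)\big)
\]
whenever the limit exists in $[0,\infty]$.

\begin{lemma}[\bf Low-temperature limit]\label{lem:laplace}
For almost every $u$, $\Lambda(u)=Q'(u)\in(0,\infty)$. If $(Q(u+\epsilon)-Q(u-\epsilon))/\epsilon\to\infty$ as $\epsilon\downarrow0$, then $\Lambda(u)=\infty$.
\end{lemma}

\begin{proof}
The map $Q$ sends Lebesgue measure on $(0,1)$ to the law of $V$, which is absolutely continuous. So for almost every $u$, $Q$ is differentiable at $u$ and $F$ is differentiable at $Q(u)$. For such $u$ we have $F'(Q(u))Q'(u)=1$, and the convex functions $\psi_n(y):=nK_u(Q(u)+y/\sqrt n)$ converge pointwise to $y^2/(2Q'(u))$.

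Each $\psi_n$ is nonnegative and vanishes at $0$. Convergence at $y=\pm1$ and convexity give $\psi_n(y)\ge|y|/(4Q'(u))$ for $|y|\ge1$ and large $n$. So dominated convergence applies to $\int e^{-\psi_n}$ and $\int\psi_ne^{-\psi_n}$. It follows that $H+\frac12\ln n$ tends to the Gaussian entropy $\frac12\ln(2\pi eQ'(u))$. This proves the first claim.

For the second, fix $R>0$ and put $\epsilon:=1/(R\sqrt n)$. For large $n$, the interval $[Q(u-\epsilon),Q(u+\epsilon)]$ has length at least $R^2\epsilon=R/\sqrt n$, and $|F-u|\le\epsilon$ on it. Hence $nK_u\le1$ on a subinterval of length $R/\sqrt n$ that contains $Q(u)$. Therefore $e^H\ge\int e^{-nK_u}\ge R/(e\sqrt n)$. Since $R$ is arbitrary, $\Lambda(u)=\infty$.
\end{proof}

\begin{proof}[Proof of (iv)$\Rightarrow$(i) in Theorem~\ref{thm:lr}]
\emph{Step 1: $H$ is nonincreasing in each variable.}
By \eqref{eq:dH} and the implicit function theorem, the level curve of $H$ through any point can be written locally as $(a(\alpha),b(\alpha))$, with $a=\alpha b$. Differentiating along it gives
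\[
a'=-\frac{b^2\,\partial_bH}{\Var W},\qquad b'=\frac{b^2\,\partial_aH}{\Var W}.
\]
By Proposition~\ref{prop:range}, any two points of this curve form a pair. Since $W'\to a$ at $+\infty$ and $W'\to-b$ at $-\infty$, the output $X$ satisfies
\[
y^{-1}\ln\Pr[X>y]\to-a,\qquad y^{-1}\ln\Pr[X\le-y]\to-b\qquad(y\to\infty).
\]
So (iv) forces $a'\ge0\ge b'$. Hence $\partial_aH\le0$ and $\partial_bH\le0$.

\emph{Step 2: monotonicity of $\Lambda$.}
Let $u<u'$ be points at which $\Lambda$ exists. Step 1 gives
\[
H\Big(\tfrac{1-u}{u}\,b,\ b\Big)\le H\Big(\tfrac{1-u'}{u'}\,b,\ b\Big),\qquad
H\Big(a,\ \tfrac{u}{1-u}\,a\Big)\ge H\Big(a,\ \tfrac{u'}{1-u'}\,a\Big).
\]
Letting $b\to\infty$ in the first inequality and $a\to\infty$ in the second, we obtain
\begin{equation}\label{eq:Lambda}
u\Lambda(u)\le u'\Lambda(u'),\qquad(1-u)\Lambda(u)\ge(1-u')\Lambda(u').
\end{equation}

\emph{Step 3: the shape of $F$.}
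Since $\Lambda$ is finite almost everywhere, the first inequality in \eqref{eq:Lambda} shows that $\Lambda$ never equals $\infty$. By Lemma~\ref{lem:laplace}, the measure $dQ$ has no point of infinite symmetric derivative. A positive singular measure has infinite symmetric derivative almost everywhere with respect to itself \cite[Theorem 7.15]{Rud}. So $dQ$ has no singular part, and $Q$ is locally absolutely continuous.

By \eqref{eq:Lambda}, outside a null set, $uQ'(u)$ is nondecreasing and $(1-u)Q'(u)$ is nonincreasing. Hence $s\mapsto Q(e^s)$ is convex on $(-\infty,0)$, and $s\mapsto Q(1-e^{-s})$ is concave on $(0,\infty)$. Both maps are increasing bijections onto $\{0<F<1\}$, with inverses $\ln F$ and $-\ln(1-F)$. So $\ln F$ and $\ln(1-F)$ are concave on that interval. As $F$ is continuous and monotone, $F$ and $1-F$ are log-concave on $\R$.
\end{proof}

\section{Gaussian and Pareto densities}

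\paragraph{Gaussian density.}
Take a Gaussian input and the squared loss. Theorems~\ref{thm:tau} and~\ref{thm:mean} prove two numerical observations of \cite{CKMV}: the mean decreases in $\alpha$, and for $\alpha>1$ it decreases in $\tau$. At $\alpha=1$ the output is Gaussian with variance $\gamma^\star/2$, so $\gamma^\star=e^{2\tau-1}/\pi$. Theorem~\ref{thm:lr} therefore gives
\[
\frac{e^{2\tau-1}}{\pi}\ \le\ \gamma^\star\ \le\ \alpha\,\frac{e^{2\tau-1}}{\pi}\qquad(\alpha\ge1).
\]
The likelihood-ratio order also makes $\Pr[X_2>y]/\Pr[X_1>y]$ nonincreasing in $y$ \cite{SS}. So the higher a selection cutoff, the lower the relative selection rate of the group facing more risk aversion. All of this holds for any bi-log-concave input.

\paragraph{Pareto density.}
Take $\ell(x,v)=\ln(x/v)$ on $[1,\infty)$. Condition (C1) holds whenever $\E\ln V<\infty$, and $J(x)=\alpha\ln x$ is steep. So every such instance is Gibbs, and the Pareto solutions of \cite{CKMV} are not affected by our counterexample.

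Risk aversion acts differently here, however. For any \typeN\ loss and any pair with $\alpha_1\ge1$ and $f_1\ne f_2$, Lemma~\ref{lem:exchange} gives
\[
\E(U+L)(X_2)-\E(U+L)(X_1)=\Delta_L-\Delta_U>0 .
\]
Since $U+L$ is increasing, $X_2\le_{\rm st}X_1$ is impossible. For the log-ratio loss, $U+L=\ln x-\E\ln V$. So whenever a further increase of $\alpha\ge1$ changes the output, it \emph{raises} the geometric mean.

\section{Conclusion, limitations, and future work}

The Gibbs characterization of \cite{CKMV} holds for every superlogarithmic growth rate and for no other. For slower losses in the classes (C1) and (C2), an integral test on the loss takes the place of the growth condition. For convex \typeP\ losses, risk aversion always lowers the mean. It lowers the entire distribution, for all regular losses, exactly when the input is bi-log-concave.

Our test decides whether the threshold $\tau_c$ is finite, but the value of $\tau_c$ may still depend on the input. The comparison theorems are one-dimensional, and they do not address the variance of the output or the arithmetic mean in the Pareto case. It also remains open to characterize the inputs for which the squared loss alone yields the likelihood-ratio order.

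\end{document}
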